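# Skill Selection from Execution Outcomes: A Sharp $1-1/e$ Threshold under a Context Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) agent does not know how much a set of skill documents will help it. It can only run a set that fits its context window and observe whether the task passes. Chen et al. model the benefit of a skill set as a sum of $d$ concave functions of additive capability supplies, and prove a bicriteria $(1-1/e,1)$ guarantee for a fitted copy of this model. We determine what can be guaranteed for the true objective, assuming that the executor follows the model and that executions must fit the token budget.

Our main result is that the $1-1/e$ barrier is information-theoretic even for small capability models. For large $d$ and a library of $L\ge d^2$ skills, beating it by a constant takes $L^{\Omega(d)}$ executions in the worst case, even with exact scores and unlimited computation. The exponent is tight: $L^{O(d)}$ executions reach the optimum up to any fixed additive error. In contrast, the coefficient $1-1/e$ can be learned once for a whole task distribution. After adaptive calibration in time polynomial in $L$, $d$ and the token budget, a selector attains it up to a small additive error on most new tasks, by running only $\widetilde O(d)$ fixed probe sets.

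## 1 Introduction

LLM agents extend their abilities by loading skill documents from a library, and a finite context window forces them to choose. Chen et al. [1] cast this choice as

$$\max_{S:\,\ell(S)\le B}\; F(S)=G(S)-\kappa\,\ell(S),$$

where $\ell(S)$ counts tokens and the benefit $G$ adds up concave responses to $d$ latent capabilities. They fit $G$ to pass/fail records. Their algorithm, Best Prefix Selection (BPS), then obtains a $1-1/e$ fraction of the fitted benefit of any feasible set, less that set's penalty.

However, as they point out, this does not bound performance on the executor. It also leaves unclear where the difficulty lies. Their hardness argument uses Feige's coverage instances [3], which are hard only computationally: a small coverage function can be reconstructed from few exact queries [4]. In their experiments, moreover, BPS nearly solves the fitted problem. One might therefore hope that a model with only $dL$ supply parameters can be learned well enough to find the true optimum.

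We show that this fails in the worst case, and that $1-1/e$ is the largest coefficient that polynomially many executions can secure. Our contributions are as follows.

- **An information-theoretic barrier.** We construct capability models with only a constant more capabilities than the optimal set has skills. They agree *exactly* with a one-capability model on almost every executable set. Beating $1-1/e$ on them takes $L^{\Omega(d)}$ executions (Theorem 1). With $K$ selected skills, a bound of $L^{\Omega(K)}$ also holds for sums of $O(K^2)$ truncated sums.
- **A matching exponent.** With unknown supplies and responses, $L^{O(d)}$ executions find the optimum up to any fixed additive error (Theorem 2). Every fixed coefficient above $1-1/e$ thus costs $L^{\Theta(d)}$.
- **Transfer at the threshold.** One polynomial-time calibration gives the coefficient $1-1/e$ on most new tasks, at an execution cost per task that does not depend on $L$ (Theorem 3). If demands are linear in a known task embedding, new tasks need no executions. This last property fails for general submodular benefits (Proposition 4).

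## 2 Related Work

**Skill selection for LLM agents.** Learned injection policies [21] and budgeted recommenders [22] build skill sets from task and document features. The capability model, BPS and budget-aligned interpolation are due to Chen et al. [1], who build on density greedy with enumerated seeds [5, 6, 7]. Greedy methods can also run directly on noisy evaluations [13], but they then scan the library again for each task.

**Limits of submodular maximization.** Nemhauser and Wolsey [2] proved that polynomially many value queries cannot beat $1-1/e$ for general monotone submodular functions. We use their scheme of hiding a set inside a symmetric function. Our contribution is to realize it by a short sum of concave-over-modular terms, a widely used class [8, 9]. Lower bounds for coverage functions have been proved from passive samples [11] and under adversarial errors [12]. Theorem 1 allows adaptive, exact queries and restricts only their size. Theorem 2 combines seed-and-filter preprocessing [15], the concave extension [10] and non-oblivious local search [14].

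**Learning with queries.** Liu [19] recovers sums of ridge functions with separated directions from queries at real points, whereas executions provide only Boolean points of bounded length. The predictor inside Theorem 3 follows the prefix–suffix tables of Angluin [16] and Beimel et al. [17]. From Golowich, Liu and Shetty [18] we take the ideas of solving for all prefix coefficients jointly and of bounding updates by an elliptical potential. We adapt these to a token budget and to a rank that grows with the required precision.

## 3 Model and Learning Problem

### 3.1 The Capability Model

The library is $[L]$, with $L\ge2$. Skill $i$ has an integer length $1\le\ell_i\le B$ and supplies $u_{i,k}\ge0$ for $k\in[d]$. Write $\ell(S)$ and $u_k(S)$ for sums over $S$. Let $\mathcal F_B=\{S:\ell(S)\le B\}$ be the feasible family, and let $K$ be the largest cardinality of a feasible set.

A task $q$ has demands $w^q\in\mathbb R_+^d$. Following [1],

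$$G(q,S)=\sum_{k=1}^d w_k^q\,h_k\big(u_k(S)\big),\qquad F(q,S)=G(q,S)-\kappa\,\ell(S).\tag{1}$$

Here $\kappa\ge0$, and each *response* $h_k$ is concave and nondecreasing with $h_k(0)=0$. We choose units so that $G\le1$ on $\mathcal F_B$ and $\kappa B\le1$. We omit $q$ when it is fixed, and write $G(i\mid S)=G(S\cup\{i\})-G(S)$.

### 3.2 Learning from Executions

An *execution* of a feasible set $S$ on task $q$ passes with probability $p(q,S)$, independently of other executions. Tasks may be executed repeatedly. We assume that (1) is the true score improvement:

$$F(q,S)=\sigma(p(q,S))-\sigma(p(q,\varnothing))$$

for a known $\Lambda$-Lipschitz link $\sigma$, where $\Lambda\ge1$. Both the identity and the smoothed logarithm of [1] qualify. By Hoeffding's inequality, $O(\Lambda^2\tau^{-2}\log(2/\delta))$ executions *measure* $F(q,S)$ to accuracy $\tau$, except with probability $\delta$. Measurements are clipped to $[-1,1]$.

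The learner knows the lengths, $B$, $d$ and $\sigma$. It does not know the supplies, demands, responses or $\kappa$. Running time counts arithmetic operations. A feasible set $S$ is **$(\alpha,\epsilon)$-good** for $q$ if

$$F(q,S)\ \ge\ \alpha\,G(q,T)-\kappa\,\ell(T)-\epsilon\qquad\text{for all }T\in\mathcal F_B.$$

## 4 Skill Selection with Guarantees on the True Objective

We begin with the barrier. It holds even if the learner may exceed the budget by a factor $Y$.

**Theorem 1 (Execution lower bound).** *For every $\gamma\in(0,1)$ and $Y\ge1$ there is $\beta=O((Y/\gamma)^4)$ with the following property. Take unit lengths, $B=K$, $\kappa=0$ and $L\ge e\beta YK$. There are single-task capability models $G_T$, indexed by the $K$-subsets $T\subseteq[L]$, such that:*

1. *All have the same demands and responses, $d=K+O(Y/\gamma)$ capabilities, and $G_T(T)=1/3$.*
2. *Let $T$ be uniformly random. Suppose a randomized algorithm adaptively reads the exact value of $G_T$ on $N$ sets of size at most $YK$, and outputs a set $S$ of size at most $YK$. Then*

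$$\Pr\Big[G_T(S)\ge\big(1-e^{-|S|/K}+\gamma\big)\,G_T(T)\Big]\le(N+1)\Big(\frac{e\beta YK}{L}\Big)^{K/\beta}.$$

*The same holds with every response equal to $\min\{z,1\}$ and $d=O(Y^2K^2/\gamma)$.*

The proof is in Appendix A. All the models $G_T$ coincide with a single one-capability model on every set of at most $K/\beta$ skills. So singletons and pairs need not determine the supplies, the number of capabilities or a near-optimal set. For fixed $\gamma$ and $L=K^3$, the bound stays superpolynomial even when $Y=K^{1/5}$.

**Theorem 2 (Matching upper bound).** *For any task obeying Section 3 and any $\epsilon,\delta\in(0,1)$, a $(1,\epsilon)$-good set can be found with probability $1-\delta$ using $\Lambda^2L^{O(d/\epsilon^6)}\log(2/\delta)$ time and feasible executions.*

The proof is in Appendix B.

**Corollary (Cost of passing the threshold).** *Fix the identity link, $\alpha\in(1-1/e,1]$ and $0<\epsilon<(\alpha-1+1/e)/3$. For all large $d$ and all $L\ge d^2$, the worst-case number of feasible executions needed to find an $(\alpha,\epsilon)$-good set with probability $2/3$ is $L^{\Theta(d)}$.*

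*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $Y=1$, $\gamma=\alpha-3\epsilon-(1-1/e)$ and $K=d-O(1)$. Executions with $p=G_T$ can be simulated from exact values. ∎

At the threshold itself, the work can be shared across tasks. Algorithm 1 learns predictors $\widehat f_1,\dots,\widehat f_m$ for a few *anchor* tasks and expresses each new task as a linear combination of the anchors. Write $z(S)=(\widehat f_j(S))_{j\le m}$. The algorithm also keeps a list of *probe* sets and a matrix $Z$ with one column per probe. Appendix C specifies the predictors and parameters.

> **Algorithm 1: Calibrated BPS**
>
> *Selector, on task $q$:*
> 1. Measure $F(q,\cdot)$ on the probes, obtaining a vector $y$.
> 2. Let $c$ minimize $\lambda_0\|c\|^2+\|y-Z^\top c\|^2$.
> 3. Return the output of BPS on $\widehat F(S)=c^\top z(S)$.
>
> *Calibration:*
>
> 4. Draw anchors $q_1,\dots,q_m$. Start with no probes and no counterexamples.
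> 5. Draw a fresh task and run the selector. Measure every set it evaluates on every anchor.
> 6. If some $\widehat f_j$ differs from its measurement by more than $\zeta$ on one of these sets, give that set to $\widehat f_j$ as a counterexample.
> 7. Otherwise, if one of these sets has $z(S)^\top(\lambda_0I+ZZ^\top)^{-1}z(S)>1$, make it a probe and append the current $z(S)$ to $Z$.
> 8. Repeat Lines 5–7 until $n_0$ consecutive rounds change nothing.

**Theorem 3 (Bicriteria guarantee on new tasks).** *Let tasks obeying Section 3 be drawn independently from any distribution, and let $\epsilon,\delta\in(0,1)$. Calibration uses $\mathrm{poly}(L,B,d,\Lambda,1/\epsilon,1/\delta)$ time and feasible executions, and produces $O(d\log\frac{2dK}{\epsilon\delta})$ probes. On a new task, the selector runs in polynomial time and makes $\widetilde O(\Lambda^2d^2K^2/\epsilon^2)$ executions, all on the probes or the empty set. Its output is $(1-1/e,\epsilon)$-good with probability at least $1-\delta$ over calibration, the new task and its executions.*

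*Suppose also that $w^q$ is an unknown linear function of a known embedding $e_q\in\mathbb R^{d'}$. Then the selector needs no executions on the new task, and calibration is also polynomial in $d'$.*

Here $\widetilde O$ hides powers of $\log\frac{2dK}{\epsilon\delta}$. The theorem needs no separation, rank or smoothness assumption, and it does not recover the supplies.

**Tightness.** By Theorem 1, no larger constant coefficient is possible, whatever the running time. The capability structure also matters for transfer, as Appendix D shows.

**Proposition 4 (Submodularity alone does not transfer).** *Allow one term of $G$ to be an arbitrary monotone submodular function, with $d=L+1$, and reveal each task's demands. For fixed $\gamma>0$ and every large cube $L$, there is a task distribution with the following property. If calibration uses at most $2^{L^{1/4}}-3$ executions and the selector uses none, then on some model with $\kappa=0$ it obtains a $1/2+\gamma$ fraction of the optimum with probability below $1/2$.*

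**Comparison to prior work.** The guarantee of [1] concerns the fitted objective, and its tightness assumes $\mathrm P\ne\mathrm{NP}$. Theorems 1 and 3 locate the same coefficient for the true objective with no complexity assumption. Compared with [2], Theorem 1 applies to a much smaller class of functions, at the price of bounding the query size.

**Time complexity.** Calibration is polynomial in the number $B$ of tokens, not in $\log B$. The polynomial is large, and we have not optimized it.

## 5 Conclusion

We studied skill selection when the capability model is visible only through executions that fit the context budget. The coefficient $1-1/e$ can be learned in polynomial time and transferred to new tasks. Any larger fixed coefficient costs $L^{\Theta(d)}$ executions in the worst case. Appendix E lists the restrictions on these results.

## A Proof of Theorem 1

Auxiliary symbols are local to each appendix.

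**Proof sketch.** Put $x=|S\cap T|/K$ and $y=|S\setminus T|/K$.

(i) Give each skill of $T$ a private capability that it saturates alone and that outside skills supply weakly. This yields roughly $1-(1-x)e^{-y}$, which equals $1$ at $T$ and matches $1-e^{-x-y}$ to first order in $x$.

(ii) A capability with argument $bx+y$ and weight $b^{-2}$ supplies the missing second-order term. For large $b$ it is worth little, and it saturates early.

(iii) All higher orders are cancelled exactly by a signed combination of such terms. Markov's polynomial inequality makes its coefficients tiny, so a small quadratic restores concavity.

### A.1 A polynomial identity

Set
$$\eta=\gamma/8,\quad Z=Y+1,\quad n=\lceil Z/\eta\rceil,\quad b_0=1/\eta,\quad \beta=1+2n^2b_0(Z+1)^2/\eta .$$
Then $\beta=O((Y/\gamma)^4)$. Define
$$P(z)=\int_0^z\Big(1-\frac t{n+Z}\Big)^n dt,\qquad Q(z)=(Z+1)z-\frac{z^2}2 .$$
We have $P''=-\frac{n}{n+Z-z}P'$ and $P'''=-\frac{n-1}{n+Z-z}P''$. Hence on $[0,Z]$ we have $P''<0$ and
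$$0\le P'''\le-P''\le P'\le1,\qquad 0=Q'''\le -Q''=1\le Q'.\tag{2}$$
In particular, $P$, $Q$, $P+P'$, $Q+Q'$ and $Q\pm P$ are concave and nondecreasing on $[0,Z]$. Bounding the integrand by $e^{-tn/(n+Z)}$ gives
$$P(z)\le(1+\eta)(1-e^{-z})\qquad(0\le z\le Z).\tag{3}$$

For a polynomial $R$ and $b\ge1$, define
$$\mathcal T_bR(x,y)=b^{-2}R(bx+y)+(1-b^{-2})R(y)+(1-b^{-1})\,xR'(y).$$
Taylor expansion at $y$ gives
$$\mathcal T_bR(x,y)=R(y)+xR'(y)+\sum_{j\ge2}b^{\,j-2}\,\frac{x^jR^{(j)}(y)}{j!}.$$
We use three consequences:

- $\mathcal T_1P(x,y)=P(x+y)$.
- $\mathcal T_bQ(x,y)=Q(x+y)$ for every $b$.
- $\mathcal T_bP(x,y)$ is a polynomial in $b$ of degree less than $n$.

**Lemma 1 (Moving the slope).** *There are $b_1,\dots,b_{n+1}\in[1,\beta]$ and reals $c_1,\dots,c_{n+1}$ with $\theta:=\sum_{l\ge1}|c_l|\le\eta/(Z+1)^2$ such that every polynomial $\pi$ of degree less than $n$ satisfies*
$$\pi(1)=\pi(b_0)+\sum_{l\ge1}c_l\,\pi(b_l).$$

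*Proof.* Give these polynomials the maximum norm on $[1,\beta]$, an interval that contains $b_0$. Markov's inequality gives $\|\pi'\|\le\frac{2n^2}{\beta-1}\|\pi\|$. So the functional $\pi\mapsto\pi(1)-\pi(b_0)$ has norm at most $2n^2b_0/(\beta-1)=\eta/(Z+1)^2$. The dual space has dimension $n$, and its unit ball is the convex hull of the functionals $\pi\mapsto\pm\pi(b)$ with $b\in[1,\beta]$. Apply Carathéodory's theorem. ∎

Put $c_0=1$, $R_0=P$, and $R_l=c_lP+|c_l|Q$ for $l\ge1$. By (2), each $R_l$ is concave and nondecreasing on $[0,Z]$, and it vanishes at $0$. Let $H=P+\theta Q$. Lemma 1 and the three consequences give the exact identity
$$\sum_{l=0}^{n+1}\mathcal T_{b_l}R_l(x,y)=H(x+y).\tag{4}$$

### A.2 Reading the identity as a capability model

Define
$$a=\sum_{l\ge0}c_l(1-b_l^{-1}),\qquad v=\sum_{l\ge0}c_l(1-b_l^{-2}),$$
and let $a',v'$ be the same sums over $l\ge1$ with $|c_l|$ in place of $c_l$. Clearly $v'\ge a'\ge0$. Since $0\le b^{-1}-b^{-2}\le1/4$ for $b\ge1$, we also have
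$$a\ge1-\eta-\theta\ge1-2\eta,\qquad v-a\ge\eta-\eta^2-\theta/4\ge0 .$$

Set $A=aP'+a'Q'$ and $W=vP+v'Q+A-A(0)$. The left side of (4) equals
$$\sum_{l=0}^{n+1}b_l^{-2}R_l(b_lx+y)+W(y)+\big[A(0)-(1-x)A(y)\big].\tag{5}$$
We have $W(0)=0$, and up to a constant $W$ equals
$$(v-a)P+a(P+P')+(v'-a')Q+a'(Q+Q').$$
So $W$ is concave and nondecreasing on $[0,Z]$. By (2), $A$ is positive and convex there, with $A'<0$.

Now redefine these functions beyond $Z$. Extend each $R_l$ and $W$ by its value at $Z$. Extend $A$ by $\max\{0,A(Z)+A'(Z)(z-Z)\}$, which vanishes from some point $z^*$ on. Then $R_l$, $W$ and $A(0)-A$ are valid responses. Define
$$G_T(S)=\sum_{l=0}^{n+1}b_l^{-2}R_l(b_lx+y)+W(y)+\frac1K\sum_{i\in T}\Big[A(0)-A\big(y+z^*\mathbf 1[i\in S]\big)\Big].$$
Every argument is a nonnegative additive function of $S$. So $G_T$ is a capability model with $d=K+n+3$, and only its supplies depend on $T$. Its last term equals $A(0)-(1-x)A(y)$.

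If $x\le1/\beta$ and $y\le Y$, all arguments in (5) lie in $[0,Z]$. Hence (4) gives
$$G_T(S)=H(|S|/K)\qquad\text{whenever }|S\cap T|\le K/\beta\text{ and }|S|\le YK.\tag{6}$$

All terms of $G_T$ are nonnegative, so $G_T(T)\ge A(0)\ge1-2\eta$. By (3) and $Q\le(Z+1)^2/2$, every $z\in[0,Y]$ satisfies
$$H(z)\le1-e^{-z}+2\eta<(1-e^{-z}+\gamma)(1-2\eta)\le(1-e^{-z}+\gamma)\,G_T(T).\tag{7}$$
For $|S|\le YK$, subadditivity, (6) and (7) give $G_T(S)\le G_T(T)+G_T(S\setminus T)\le3G_T(T)$. Divide $G_T$ and $H$ by $3G_T(T)$, which does not depend on $T$. This gives the normalization of Section 3 and proves part 1.

### A.3 Hiding the optimal set

Fix the algorithm's coins and answer each query $S$ with $H(|S|/K)$. The queries and the output are then $N+1$ sets that do not depend on $T$. Put $r=\lceil K/\beta\rceil$. Each of these sets satisfies
$$\Pr_T\big[|S\cap T|\ge r\big]\le\binom Kr\Big(\frac{YK}L\Big)^r\le\Big(\frac{e\beta YK}L\Big)^{K/\beta}.$$
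If none of these events occurs, (6) shows that the run on $G_T$ is identical, and (7) shows that its output fails. A union bound, averaged over the coins, proves part 2.

Finally, replace each response by its piecewise-linear interpolant at the arguments reached by sets of size at most $YK$, held constant after the last one. This changes no value on such sets. The interpolant is a nonnegative combination of functions $\min\{z/z_j,1\}$, one for each positive argument $z_j$. Each of the $n+3$ shared responses has $O(YK^2)$ arguments, and each of the $K$ private responses has $O(YK)$. The total is $O(Y^2K^2/\gamma)$. ∎

## B Proof of Theorem 2

**Proof sketch.** After we guess $O(d/\epsilon^6)$ skills and filter the rest, the multilinear extension is uniformly close to a concave function. Randomly thinning the current set turns this into a first-order inequality. Local optima of the thinned objective are therefore nearly optimal.

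Set $\theta=\epsilon/20$ and $r=\lceil8d/\theta^6\rceil$. By a union bound, we may assume that all measurements are accurate.

### B.1 The algorithm

The function $G^+=F+\ell/B=G+(1/B-\kappa)\ell$ can be measured. It is monotone submodular, is at most $2$ on $\mathcal F_B$, and has marginals at least those of $G$.

For each feasible $J$ with $|J|\le r$, do the following. Let $U$ contain the skills $i\notin J$ with $\ell_i\le\theta^2(B-\ell(J))$ whose marginal $G^+(i\mid J)$, measured to accuracy $1/r$, is at most $3/r$. If $U$ is empty, take $S=\varnothing$.

Otherwise, rescale lengths and $\kappa$ so that the remaining budget is $1$. Write $\bar G(S)=G(J\cup S)-G(J)$ and $\bar F=\bar G-\kappa\ell$. Let $s$ be uniform on $[1-2\theta,1-\theta]$, and let $S_s$ keep each member of $S$ independently with probability $s$. For $S\subseteq U$ with $\ell(S)\le1$, define
$$\Pi(S)=\mathbb E\big[\bar F(S_s)/s\big]-\frac{(\ell(S)-z_0)_+^2}{2\theta},\qquad z_0=1-6\theta .$$
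Sampling estimates $\Pi$ to accuracy $\theta/(8L)$ with polynomially many feasible executions.

Starting from $\varnothing$, add or delete one skill whenever this keeps $\ell(S)\le1$ and has estimated gain at least $\theta/(2L)$. Since $\Pi(\varnothing)=0$ and $\Pi\le2$, there are at most $8L/\theta$ moves. At the final set $S$, no allowed move gains more than $\theta/L$.

Record $J$ and $J\cup S$. After all choices of $J$, measure the recorded sets to accuracy $\theta$ and return the best. This meets the stated resource bound.

### B.2 Approximate concavity

Let $T$ maximize $F$ over $\mathcal F_B$. If $|T|\le r$, it is recorded. Otherwise let $J$ be the first $r$ skills of $T$ in greedy order for $G^+$.

Every $i\in T\setminus J$ has $G^+(i\mid J)\le2/r$, so it passes the marginal test. Fewer than $\theta^{-2}$ of these skills fail the length test. Therefore
$$\bar F(T\cap U)\ge\bar F(T\setminus J)-\theta.\tag{8}$$

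Write $\bar G(S)=\sum_kg_k(u_k(S))$, where the $g_k$ are the shifted and weighted responses. For $i\in U$ we have $g_k(u_{i,k})\le\rho:=4/r$. For $x\in[0,1]^U$, let $\psi(x)$ be the multilinear extension of $\bar G$, and let $\widetilde G(x)=\sum_kg_k(\sum_iu_{i,k}x_i)$. The function $\widetilde G$ is concave, monotone and subadditive.

**Lemma 2.** *If $\widetilde G(x)\le2$, then $\widetilde G(x)-\theta^3\le\psi(x)\le\widetilde G(x)$.*

*Proof.* The upper bound is Jensen's inequality. For the lower bound, fix $k$. Let $X$ be the random supply, with mean $\mu$, and let $a=\max_{i\in U}u_{i,k}$. We may assume $\mu>0$. Then $\operatorname{Var}X\le a\mu$ and $g_k(X)\ge g_k(\mu)\min\{1,X/\mu\}$, so
$$g_k(\mu)-\mathbb E g_k(X)\le g_k(\mu)\min\{1,\sqrt{a/\mu}\}\le\sqrt{\rho\,g_k(\mu)} .$$
The last step uses $g_k(\mu)\min\{1,a/\mu\}\le g_k(a)\le\rho$. By Cauchy–Schwarz, the sum over $k$ is at most $\sqrt{2\rho d}\le\theta^3$. ∎

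### B.3 Local optima are nearly optimal

Let $S$ be the final set for this $J$. Put $v=z_0\mathbf 1_{T\cap U}$ and $D_i=\mathbb E_s\,\partial_i\psi(s\mathbf 1_S)$. The function $\varphi(s)=\widetilde G(s\mathbf 1_S)$ is concave and nondecreasing, with $\varphi(1)=\bar G(S)\le1$. So its right derivative lies in $[0,2]$ on $[1/2,1]$. Integrating along the ray and using Lemma 2,
$$\langle D,\mathbf 1_S\rangle=\frac{\psi((1-\theta)\mathbf 1_S)-\psi((1-2\theta)\mathbf 1_S)}\theta\le\mathbb E\varphi'(s)+\theta.\tag{9}$$

Put $t=\theta^2$. The point $s\mathbf 1_S+tv$ lies in the cube and has $\widetilde G\le2$. By submodularity, $\psi$ is concave along nonnegative directions. We apply this fact with Lemma 2, and then the concavity of $\widetilde G$:
$$\begin{aligned}
\langle D,v\rangle&\ge\tfrac1t\,\mathbb E\big[\widetilde G(s\mathbf 1_S+tv)-\varphi(s)\big]-\theta\\
&\ge\tfrac1t\,\mathbb E\big[(1-t)\varphi(\tfrac s{1-t})+t\widetilde G(v)-\varphi(s)\big]-\theta\\
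&\ge\widetilde G(v)-\bar G(S)+\mathbb E\big[s\varphi'(s+t)\big]-\theta .
\end{aligned}$$
The last line uses $s+st\le s/(1-t)\le1$. Moreover,
$$\mathbb E[s\varphi'(s+t)]\ge\mathbb E\varphi'(s+t)-4\theta\ge\mathbb E\varphi'(s)-2t/\theta-4\theta .$$
Subtracting (9) gives
$$\langle D,v-\mathbf 1_S\rangle\ge\widetilde G(v)-\bar G(S)-8\theta.\tag{10}$$

Now use local optimality. Let $\pi=(\ell(S)-z_0)_+/\theta$. Adding or deleting $i$ changes $\Pi$ by $\pm(D_i-(\kappa+\pi)\ell_i)$, up to an error of $\ell_i^2/(2\theta)\le\theta\ell_i$. Deletions are always allowed, so
$$D_i\ge(\kappa+\pi-\theta)\ell_i-\theta/L\qquad(i\in S).$$
Summing and using (9) gives $\pi\ell(S)\le2+3\theta$. This forces $\ell(S)\le1-\theta$, since otherwise $\pi>5$. Hence every addition is allowed too, and
$$D_i\le(\kappa+\pi+\theta)\ell_i+\theta/L\qquad(i\in U\setminus S).$$
Since $\ell(v)\le z_0$, we have $\pi(\ell(v)-\ell(S))\le0$. The last two displays therefore give
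$$\langle D,v-\mathbf 1_S\rangle\le\kappa(\ell(v)-\ell(S))+3\theta .$$
Combining this with (10) and $\widetilde G(v)\ge z_0\bar G(T\cap U)$ yields
$$\bar F(S)\ge\widetilde G(v)-\kappa\ell(v)-11\theta\ge\bar F(T\cap U)-17\theta .$$
Inequality (8) costs $\theta$ and the final selection costs $2\theta$. The total loss is $20\theta=\epsilon$. ∎

## C Proof of Theorem 3

**Proof sketch.** BPS needs accurate values only on the sets that it evaluates (C.1). A predictor for one anchor can be corrected only polynomially often (C.3). The probes can be extended only $\widetilde O(d)$ times, so calibration ends with a selector that is usually accurate where it looks (C.4).

### C.1 BPS with inexact values

Given $\widehat F$, BPS starts a chain from each feasible set of size at most two. It extends the chain by a skill that fits and maximizes $\widehat F(i\mid S)/\ell_i$, until none fits. It returns the prefix with the largest $\widehat F$. The penalty shifts all densities equally, so $\kappa$ is not needed. The next proof combines the seed argument of [7] with the interpolation of [1].

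**Lemma 3.** *If $|\widehat F-F|\le\Delta$ on every evaluated set, the output is $(1-1/e,\,6K\Delta)$-good.*

*Proof.* Let $\alpha=1-1/e$ and fix a feasible $T$. The final selection loses $2\Delta$. So it suffices to find a prefix with $F\ge\alpha G(T)-\kappa\ell(T)-4K\Delta$. If $|T|\le2$, take $T$.

Otherwise let $J$ be the first two skills of $T$ in greedy order for $G$, and let $o$ be the longest skill of $T\setminus J$. Put
$$T'=T\setminus(J\cup\{o\}),\qquad r=\ell(T'),\qquad D=G(J\cup T')-G(J).$$
Since $G(o\mid J)\le G(J)/2$, we have $G(T)\le\frac32G(J)+D$. Hence $G(J)+\alpha D\ge\alpha G(T)$. If $r=0$, take $J$.

Otherwise follow the chain from $J$. While the length added so far is below $r$, the current set $S$ misses some skill of $T'$, and all such skills fit. The chosen skill $a$ thus satisfies
$$\frac{G(a\mid S)+2\Delta}{\ell_a}\ge\frac{G(i\mid S)-2\Delta}{\ell_i}\qquad(i\in T'\setminus S).$$
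Multiply by $\ell_i$ and sum. With $\xi(S)=G(J\cup T')-G(S)-2K\Delta$, this gives $G(a\mid S)\ge\xi(S)\ell_a/r-2\Delta$.

Interpolate linearly between prefixes, and stop at added length exactly $r$. A full or partial step of length $l$ takes $\xi$ to at most $(1-l/r)\xi+2\Delta$. There are at most $K$ steps and $\xi(J)\le D$, so finally $\xi\le D/e+2K\Delta$.

The interpolated benefit is therefore at least $G(J)+\alpha D-4K\Delta$, and the interpolated length is at most $\ell(T)$. One of the two adjacent prefixes meets the required bound. ∎

### C.2 Leverage

For $\lambda>0$, a matrix $H$ and a column $z$, define
$$\Phi(H)=\ln\det(I+HH^\top/\lambda),\qquad\operatorname{lev}(z;H)=z^\top(\lambda I+HH^\top)^{-1}z .$$
We use four standard facts.

- **(a)** $\Phi(H)=\Phi(H^\top)$, and appending the column $z$ raises $\Phi$ by $\ln(1+\operatorname{lev}(z;H))$. So appending rows or columns never lowers $\Phi$.
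- **(b)** $\lambda\operatorname{lev}(z;H)=\min_c\,(\lambda\|c\|^2+\|z-Hc\|^2)$.
- **(c)** $(a^\top z)^2\le\operatorname{lev}(z;H)\,(\lambda\|a\|^2+\|H^\top a\|^2)$ for every $a$.
- **(d)** Suppose $H$ has at most $n$ entries, all in $[-1,1]$, and is entrywise within $\eta$ of a matrix of rank at most $D$. Then $\Phi(H)\le D\ln(1+n/\lambda)+n\eta^2/\lambda$.

These follow, respectively, from the determinant lemma, ridge regression, Cauchy–Schwarz and the Eckart–Young theorem.

### C.3 A predictor for one task

Fix a task and let $f=F(q,\cdot)$. Each set is measured at most once, and $\widetilde f$ denotes the stored measurement.

**Lemma 4.** *For $\zeta\in(0,1)$ there are $M$ and $\tau\le\zeta$, with $M$ and $1/\tau$ polynomial in $L,B,d,1/\zeta$, such that the following holds. From a list of feasible sets, one can build a predictor $\widehat f:\mathcal F_B\to[-1,1]$ using polynomially many measurements of feasible sets. It is evaluated in polynomial time without further measurements. If all measurements are $\tau$-accurate, and a set is appended only when $|\widehat f(S)-\widetilde f(S)|>\zeta$, then the list never reaches length $M$.*

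*Proof.* **Tables.** For a feasible $S$, write $S_{\le t}=S\cap[t]$ and $S_{>t}=S\setminus[t]$. Its *state* at time $t$ is $v_t=(t,\ell(S_{\le t}))$. Its *transition* at time $t\ge1$ is $e_t=(v_{t-1},S\cap\{t\})$, which determines $v_t$. There are at most $E=2L(B+1)$ transitions.

For a state $v$ at time $0<t<L$, let $P_v$ and $Q_v$ list the prefixes and suffixes of the listed sets that pass through $v$, with repetitions. Put $P_v=(\varnothing)$ at time $0$ and $Q_v=(\varnothing)$ at time $L$.

For each transition $e=(v,X)$ into $v'$ at time $t$, store the following matrices. Each entry is $\widetilde f$ at the union of its row and column labels.

- If $t<L$, the matrix $C_e$ has columns $Q_{v'}$. Its rows are $p\cup X$ for $p\in P_v$, followed by $P_{v'}$.
- If $t>1$, the matrix $R_e$ has columns $P_v$. Its rows are $Q_v$, followed by $X\cup s$ for $s\in Q_{v'}$.

Each union joins a prefix and a suffix at a common state, so it is feasible.

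**Prediction.** Given $S$, put $c_0=1$. Choose vectors $c_t$, indexed by $P_{v_t}$, to minimize
$$\mathcal E(c)=\sum_{t=1}^{L-1}\big(\lambda\|a_t\|^2+\|C_{e_t}^\top a_t\|^2\big),\qquad a_t=(c_{t-1},-c_t),\quad\lambda=\zeta^2/3 .$$
This is a least-squares problem. Predict $\sum_pc_{L-1}(p)\widetilde f(p\cup S_{>L-1})$, clipped to $[-1,1]$. The values used here are entries of $R_{e_L}$.

**Error bound.** Suppose $S$ is appended. For $0<t<L$, let $z_t$ be the new column of $C_{e_t}$, labelled $S_{>t}$. Let $y_t$ be the new column of $R_{e_{t+1}}$, labelled $S_{\le t}$. Restrict both to the old rows, and put
$$\mu_C=\sum_t\operatorname{lev}(z_t;C_{e_t}),\qquad\mu_R=\sum_t\operatorname{lev}(y_t;R_{e_{t+1}}).$$
The sum $\sum_ta_t^\top z_t$ telescopes to $\widetilde f(S)$ minus the unclipped prediction. By (c) and Cauchy–Schwarz, the squared error is at most $\mu_C\,\mathcal E(c)$.

To bound $\mathcal E(c)$, let $c_t^*$ attain the minimum in (b) for $y_t$. Let $\rho_t=y_t-R_{e_{t+1}}c_t^*$, and put $\rho_0=0$. The entry of $C_{e_t}^\top a_t^*$ at $s\in Q_{v_t}$ is
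$$\rho_t(s)-\rho_{t-1}\big((S\cap\{t\})\cup s\big).$$
Each residual entry is used at most once. Hence
$$\mathcal E(c)\le\mathcal E(c^*)\le\lambda+2\sum_{t=1}^{L-1}\big(\lambda\|c_t^*\|^2+\|\rho_t\|^2\big)=\lambda(1+2\mu_R).$$
An error above $\zeta$ thus forces $\mu_C(1+2\mu_R)>3$, and so $\max\{\mu_C,\mu_R\}>1$. By (a), appending $S$ raises the sum of $\Phi$ over all stored matrices by more than $\ln2$.

**Approximate rank.** Let $g_k=w_k^qh_k$. Concavity and monotonicity give
$$|g_k(x+y)-g_k(x'+y)|\le|g_k(x)-g_k(x')|\qquad(x,x',y\ge0).$$
Fix a stored matrix and $\eta\le1$. For each $k$, sort the prefixes $p$ into $\lceil d/\eta\rceil$ equal-width buckets by the value $g_k(u_k(p))\in[0,1]$. Replace $u_k(p)$ by the supply of one representative of its bucket. The $k$-th term changes by at most $\eta/d$ and now has rank at most $\lceil d/\eta\rceil$. The penalty has rank at most one, because all the prefixes have the same length. So the matrix is entrywise within $\eta+\tau$ of one with rank at most $3d^2/\eta$.

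**Counting.** Let $M$ be the least positive integer with
$$\sqrt M>109\,d^2E^{3/2}\lambda^{-1/2}\ln(1+2M^2/\lambda),$$
and set $\tau=\eta=\sqrt{\lambda/(64EM)}$. With $M$ listed sets, there are at most $2E$ matrices, each with at most $2M^2$ entries. Then (d) would give
$$M\ln2\le48\,d^2E^{3/2}\sqrt{M/\lambda}\,\ln(1+2M^2/\lambda)+M/4 ,$$
which contradicts the choice of $M$. ∎

### C.4 Calibration and transfer

Set $m=\lceil8(d+1)/\delta\rceil$, $\Delta=\epsilon/(6K)$ and $\lambda_0=\Delta^2/4$. Let $n$ be the least positive integer with $n>3(d+1)\ln(1+mn/\lambda_0)$, and put
$$\tau_0=\tfrac12\sqrt{\lambda_0/n},\qquad\zeta=\tau_0/(2\sqrt m).$$
Use Lemma 4 with this $\zeta$ for each anchor. Put $U=mM+n$ and $n_0=\lceil(4/\delta)\ln(8U/\delta)\rceil$, and abort calibration if any list reaches length $M$ or the number of probes reaches $n$. Calibration then makes polynomially many measurements.

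Choose sample sizes so that all anchor measurements are $\tau$-accurate except with total probability $\delta/8$. In each run of the selector, all probe measurements are to be $\tau_0$-accurate except with total probability $\delta/4$. A run then costs $O(\Lambda^2n^2K^2\epsilon^{-2}\log(n/\delta))$ executions, as claimed. From here on, leverage uses $\lambda_0$.

**Calibration does not abort.** Assume the anchor measurements are accurate. Lemma 4 bounds the lists. Each column of $Z$ passed Line 6, so it is entrywise within $2\zeta$ of its true value. The true matrix has rank at most $d+1$, because $F(q,S)$ is linear in $(w^q,1)$. If $n$ probes were added, (a) and (d) would give
$$n\ln2\le(d+1)\ln(1+mn/\lambda_0)+1/4<n/3+1/4,$$
which is false.

**The final selector is usually sound.** Call a run *sound* if every evaluated set $S$ satisfies $\operatorname{lev}(z(S);Z)\le1$ and $|\widehat f_j(S)-F(q_j,S)|\le2\zeta$ for all $j$. With accurate anchor measurements, every unsound run triggers an update.

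Call a selector *bad* if its run on a fresh task is unsound with probability above $\delta/4$. The selector is fixed between updates, and at most $U$ selectors occur. So the probability that some bad selector has $n_0$ sound runs from the time it is formed is at most $Ue^{-n_0\delta/4}\le\delta/8$.

**The anchors usually span the new task.** Let $q_0$ be the new task. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $(w^{q_j},1)$, $0\le j\le m$. Its trace is at most $d+1$. By exchangeability and Markov's inequality, $\Pi_{00}\le1/2$ except with probability $\delta/4$.

In that case, put $c_j^*=\Pi_{0j}/(1-\Pi_{00})$ for $j\ge1$. Since $\Pi$ fixes the matrix and $\Pi^2=\Pi$,
$$F(q_0,\cdot)=\sum_{j=1}^mc_j^*F(q_j,\cdot),\qquad\|c^*\|^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1 .$$

**Accuracy on the new task.** The failure probabilities for anchor measurements, a bad selector, an unsound run, spanning and probe measurements sum to
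$$\delta/8+\delta/8+\delta/4+\delta/4+\delta/4=\delta .$$
Suppose none of these failures occurs. Each entry of $y-Z^\top c^*$ has absolute value at most $\tau_0+2\zeta\sqrt m=2\tau_0$. So the objective in Line 2 is at most $2\lambda_0$ at $c^*$. Expanding this quadratic about its minimizer $c$ gives
$$\lambda_0\|c-c^*\|^2+\|Z^\top(c-c^*)\|^2\le2\lambda_0 .$$
By (c) and soundness, every evaluated $S$ satisfies
$$|c^\top z(S)-F(q_0,S)|\le\sqrt{2\lambda_0}+\tau_0\le2\sqrt{\lambda_0}=\Delta .$$
Lemma 3 now proves the first claim.

For linear demands, take $m=\lceil8(d'+1)/\delta\rceil$ and form $\Pi$ from the known rows $(e_{q_j},1)$. The selector uses $c=c^*$ when $\Pi_{00}\le1/2$, and $c=0$ otherwise. Omit the probes, Line 7 and the leverage condition in soundness. The same argument gives error at most $\tau_0\le\Delta$ on all evaluated sets, with no execution on the new task. ∎

## D Proof of Proposition 4

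We use the following theorem of Balcan and Harvey [20]. For $8\le N_0=2^{o(L^{1/3})}$, there are $N_0$ subsets of $[L]$, each of size $K=L^{1/3}$, such that for every subfamily some matroid gives its members rank $\rho=8\log N_0$ and gives the other members rank $K$. In particular, two distinct members meet in at most $\rho$ elements.

Take $N_0=gn$, with $g=\lceil2^9/\gamma\rceil$ and $n=\lceil2^{L^{1/4}}\rceil$, so that $\rho=o(K)$. Split the family into $n$ groups of $g$ sets. In each group $q$, independently choose one uniformly random set $T_q$ to have rank $K$, and give all other sets rank $\rho$.

A task is a uniformly random group $q$, with union $V_q$. Use unit lengths, $B=K$, the identity link, and
$$G(q,S)=\frac{\operatorname{rank}(S)+|S\cap V_q|}{2K}.$$
The second term consists of $L$ linear capabilities with known demands. The optimum is $G(q,T_q)=1$.

We have $\operatorname{rank}(S)\le|S\setminus V_q|+|S\cap T_q|+g\rho$. So for large $L$, a feasible $S$ of value at least $1/2+\gamma$ has $|S\cap T_q|\ge\gamma K$. The intersections of $S$ with the sets of the group have total size at most $K+g^2\rho\le2K$. Hence at most $2/\gamma$ of them are that large.

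A fixed selector therefore succeeds on each group with probability at most $2^{-8}$, through necessary conditions that are independent across groups. It succeeds on at least $n/4$ groups with probability at most $2^n\cdot2^{-2n}=2^{-n}$.

Fix the algorithm's coins and sampled tasks. Then $N$ pass/fail outcomes can produce at most $2^N$ selectors. For $N\le n-3$, a union bound limits the overall success probability to $1/8+1/4<1/2$. Some choice of the sets $T_q$ does no better than this average. ∎

## E Limitations and Future Directions

**The context window.** Theorem 1 bounds the size of executed sets, and its construction uses this bound. We do not know whether the barrier survives for polynomial-size capability models when arbitrary subsets of the library may be executed.

**Particular responses.** The lower bound covers the general model of [1] and the fixed response $\min\{z,1\}$. It does not cover the particular smooth response used in the experiments of [1]. Theorems 2 and 3 do cover that response.

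**Model error and passive data.** The upper bounds assume that the executor follows (1) and that the learner chooses which sets to run. Their proofs allow arbitrary measurement errors of inverse-polynomial size. They do not address larger model error or learning from a fixed log of executions.
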